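# The encoding cost of greedy variational quantum policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jerbi *et al.* proposed two enhancements of variational quantum policies: a softmax output, which makes greediness adjustable, and trainable scalings of the input. We determine how far the second can replace the first, counting data-encoding gates and allowing arbitrary variational unitaries. We study a cliffwalk in which the agent must output the sign of a state whose magnitude is log-uniform in $[2^{-k},1]$. An ideal softmax policy needs one encoding gate, and phase estimation uses about $k$. We prove that a raw (Born-rule) policy with error $\varepsilon=2^{-m}\le 1/3$ needs exactly $(2+o(1))(1-2\varepsilon)\,k/\log_2(k/m)$ encoding gates as $k/m\to\infty$. We also find the cost up to a constant factor for all $k$ and $\varepsilon\le1/3$, even when accuracy is required on every state. At constant error, $L$ gates therefore resolve a margin of $2^{-\Theta(L\log L)}$. Two encoding layers attain this limit, whereas one layer only reaches $2^{-\Theta(L)}$. In any fixed dimension, the saving persists for the decision boundary of any fixed ReLU network and disappears when the boundary has a smooth curved part. These results concern expressivity, not training.

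## I. INTRODUCTION

Variational quantum circuits (VQCs) are now a common choice of policy in quantum reinforcement learning. This application makes an unusual demand on them. An agent that must survive $H$ consecutive decisions needs an error probability of order $1/H$ per decision. Its policy has to be nearly deterministic, or *greedy*, even on states close to a decision boundary.

Jerbi *et al.* [1] identified this demand as the weak point of *raw-VQC* policies, which draw their action directly from a measurement. They introduced *softmax-VQC* policies to address it, and they gave each encoding gate a trainable *scaling parameter*. In their experiments, softmax policies outperformed raw ones. Raw policies gained most from added depth and from training the scalings. These observations leave open how greedy a raw policy of a given size can be.

There is a natural guess. With scalings $1,2,4,\dots$, a circuit can run phase estimation and read one bit of the state per encoding gate. Moreover, $L$ gates generate at most $3^L$ frequencies. Both facts suggest that the smallest margin a raw policy can resolve is $2^{-\Theta(L)}$.

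In this work, we show that the answer is $2^{-\Theta(L\log L)}$. We construct a policy whose first encoding layer finds the rough magnitude of the state. Its second layer combines gates so that their phases cancel at all higher frequencies and add up at the frequency that is needed. We then prove that no raw policy does better, at any width or depth. On a simple cliffwalk environment, the two bounds agree in their leading constant.

Sec. II reviews earlier work, and Sec. III defines the policies and the environment. Sec. IV A states the optimal gate counts. Sec. IV B shows that large scalings and data re-uploading are both necessary, and Sec. IV C treats higher-dimensional states. The proofs are in the Appendices.

## II. RELATED WORK

Data re-uploading was introduced in Ref. [2], and we use the Fourier description of such circuits from Ref. [3]. Exponentially spaced scalings produce exponentially large spectra [4]. Trainable scalings were studied further in Ref. [5], and Ref. [6] studies the cost of replacing them by fixed ones.

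The best earlier bounds that we know of for our task are linear in the logarithm of the inverse margin. Phase estimation [7] gives such a bound. Dong and Lin [8] obtain a similar dependence for spectral filtering, in a model where every evolution time has unit cost. Linden and de Wolf [9] count uses of one fixed unitary instead, and exhibit a constant-factor advantage of adaptive phase estimation. Ref. [10] shows that re-uploading can be removed from an $L$-gate model at the price of $O(L\log L)$ additional qubits.

Several of our tools have classical origins. The cancellation identity in Lemma 2 adapts the coin-weighing constructions of Lindström [11] and of Cantor and Mills [12]. Lemma 5 is the entropy form [14] of the Erdős–Rényi coin-weighing bound [13]. Growth of order $2^{\Theta(L\log L)}$ is also known for the weights of threshold gates [15, 16] and, by results of Goemans and Goldmann, for geometric chains of subset sums [17]. Our one-layer bound follows Nayak's entropy argument [18]. Our contribution is to turn these cancellations into a quantum policy, and to show that every accurate policy has a spectrum to which the counting bound applies.

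## III. POLICIES AND ENVIRONMENT

Throughout, $\log$ is in base 2, $k\ge1$ is an integer, $0<\varepsilon\le1/3$, and $m=\log(1/\varepsilon)$.

### A. Raw-VQC policies

**Definition 1** (raw-VQC, after Ref. [1]). *An encoding gate for a state $s\in\mathbb R^d$ is a rotation $R_z(\lambda s_j)=e^{-i\lambda s_jZ/2}$, with a scaling $\lambda\in\mathbb R$. An encoding layer is a product of encoding gates on distinct qubits. A raw policy with actions $\pm1$ is given by*

$$p(s)=\pi(+1|s)=\big\|P\,V_DE_D(s)\cdots V_1E_1(s)V_0\,|0^{\otimes n}\rangle\big\|^2,$$

*where the $E_t$ are encoding layers, and the unitaries $V_t$ and the projector $P$ do not depend on $s$. Its cost $L$ is its total number of encoding gates.*

The definition includes the hardware-efficient circuits of Ref. [1], since all Pauli rotations are conjugate to $R_z$. For $d=1$, expanding the gates gives [3]

$$p(s)=\sum_{\omega\in\Omega}c_\omega e^{i\omega s},\qquad \Omega=\{x\cdot\boldsymbol\lambda:\ x\in\{-1,0,1\}^L\},\tag{1}$$

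where $\boldsymbol\lambda$ is the vector of scalings. For general $d$, the same expansion holds with at most $3^L$ frequency vectors.

### B. The Cliffwalk-Sign environment

The cliffwalks of Ref. [1] end an episode at the first wrong action, and their VQC-generated version keeps all states a margin away from the decision boundary. We keep these two features and use the simplest boundary.

The state space is $S_k=\{s:2^{-k}\le|s|\le1\}$. At each step, the state is drawn independently as $\pm2^{-u}$, with a uniform sign and $u$ uniform in $[0,k]$. The action $\operatorname{sign}(s)$ earns reward 1. The other action ends the episode with reward 0.

Let $\operatorname{err}(\pi)$ be the probability of a wrong action at one step. The undiscounted value over horizon $H$ is

$$V_\pi=\sum_{t=1}^H(1-\operatorname{err}(\pi))^t .$$

To reach half the optimal value, $\operatorname{err}(\pi)\le1/(2H)$ is sufficient and $\operatorname{err}(\pi)\le2/(H+2)$ is necessary. One may therefore read $m$ as $\log H+O(1)$.

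We consider two costs:

- $L_{\rm avg}(k,\varepsilon)$ is the least cost of a raw policy with $\operatorname{err}(\pi)\le\varepsilon$.
- $L_{\rm unif}(k,\varepsilon)$ is the least cost of a raw policy with error at most $\varepsilon$ on *every* state of $S_k$.

A policy of the second kind survives $H$ steps with probability at least $1-H\varepsilon$ under any dynamics on $S_k$.

### C. Softmax-VQC policies

A softmax policy [1] has $\pi(a|s)\propto\exp(\beta\langle O_a\rangle_s)$. Take the state $R_y(s)|0\rangle$ and $O_{\pm1}=\pm X$, so that $\langle O_{\pm1}\rangle_s=\pm\sin s$. With $\beta=2^k\ln(1/\varepsilon)$, this one-gate policy has error at most $\varepsilon$ on all of $S_k$.

This count assumes exact expectation values. A device instead runs circuits repeatedly and post-processes the outcomes. If its sequence of encoding gates is fixed in advance, the whole procedure is a raw policy, by deferred measurement. Our lower bounds hence also apply to the total number of encoding gates that such an implementation executes per action.

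## IV. THE ENCODING COST OF GREEDINESS

### A. Optimal number of encoding gates

Consider two gates with scalings $\Lambda+1$ and $\Lambda$, for a large $\Lambda$. They can serve as two near-copies of the frequency $\Lambda$. With opposite signs, they serve as one copy of the frequency 1. A circuit that knows the rough size of $s$ can choose between these uses.

Coin-weighing designs make this effect much stronger. About $I$ gates can be regrouped into about $\sqrt I$ near-copies of any one of $I$ well-separated frequencies. In phase estimation, $\sqrt I$ copies of a frequency provide $\frac12\log I$ bits. Each gate thus covers $\frac12\log I$ octaves of the state space.

Conversely, the spectrum of a policy with small error must have points near most frequencies between 1 and $2^k$, on a logarithmic scale. Sums of these points then take about $2^k$ distinct values. Each sum has the form $x\cdot\boldsymbol\lambda$ for a short integer vector $x$, and there are few such vectors. The two arguments lead to the same constant.

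**Theorem 1.** *As $k/m\to\infty$, uniformly over $\varepsilon\le1/3$,*

$$L_{\rm avg}(k,\varepsilon)=(2+o(1))\,\frac{(1-2\varepsilon)\,k}{\log(k/m)} .$$

*This cost is attained with two encoding layers. With more layers, it is also attained on $O(m\log^2(k/m))$ qubits. In both cases the variational unitaries have $\operatorname{poly}(k)$ gates.*

Requiring accuracy on every state changes the cost by at most a constant factor, in every range of the parameters.

**Theorem 2.** *For all $k\ge1$ and $\varepsilon\le1/3$, both $L_{\rm avg}(k,\varepsilon)$ and $L_{\rm unif}(k,\varepsilon)$ are*

$$\Theta\!\left(\frac{k}{\log(2+k/m)}+\log m\right),$$

*with absolute constants. Two encoding layers suffice.*

The proofs are in Appendices D and E. In particular, $o(k)$ gates suffice exactly when $m=o(k)$, that is, when the horizon is subpolynomial in the inverse margin.

### B. Role of the scalings and of re-uploading

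Ref. [1] compares policies numerically after fixing their scalings or changing their depth. In our environment, both restrictions have provable costs. We write $h_2$ for the binary entropy.

**Theorem 3.** *Let a raw policy of cost $L$ have $\operatorname{err}(\pi)\le\varepsilon$.*

*(i) If all scalings have modulus at most $\Lambda$, where $\Lambda\ge1$, then $L\ge2^{(1-2\varepsilon)k}/(e\Lambda)$.*

*(ii) If the policy has one encoding layer and $k\ge12$, then $L\ge k\,(1-h_2(\varepsilon+2/k))$.*

The proof is in Appendix F. Phase estimation uses one layer of $k+m+O(1)$ gates (Lemma 1). For $\varepsilon\to0$ and $m=k^{o(1)}$, we obtain the following comparison.

| Policy | Encoding gates for $\operatorname{err}(\pi)\le\varepsilon$ |
|---|---|
| Raw, scalings fixed to 1 | at least $2^{(1-o(1))k}$ |
| Raw, free scalings, one layer | $(1+o(1))\,k$ |
| Raw, free scalings, two or more layers | $(2+o(1))\,k/\log k$ |
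| Softmax, exact expectation values | 1 |

### C. Flat and curved decision boundaries

Fix $d$ and a Lipschitz function $f:[-1,1]^d\to\mathbb R$. Let $L_f(k)$ be the least cost of a raw policy that plays $\operatorname{sign}f(s)$ with probability at least $2/3$ whenever $|f(s)|\ge2^{-k}$.

**Theorem 4.** *Suppose that $f$ has an interior zero $z$, is $C^2$ near $z$, and has $\nabla f(z)\ne0$. The following hold as $k\to\infty$, with constants depending on $f$.*

*(i) If $f$ is piecewise affine with finitely many pieces, as for a ReLU network, then $L_f(k)=\Theta(k/\log k)$.*

*(ii) If there is no neighborhood of $z$ in which the zero set of $f$ lies in a hyperplane, then $L_f(k)=\Theta(k)$.*

The proof is in Appendix G. Part (ii) applies to $f(s)=\cos s_1+\cos s_2-3/2$, which is an expectation value of a VQC with two encoding gates. At small margins, a raw policy thus needs more encoding gates for this VQC-generated boundary than for that of a fixed ReLU network.

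## V. CONCLUSION AND OUTLOOK

We have determined how many encoding gates a raw policy needs to act greedily near a threshold. Trainable scalings reduce this number from exponential to linear in $k$. One re-upload gains a further logarithmic factor, and additional depth gains nothing to leading order in our environment.

These are statements about the noiseless model with linearly scaled inputs. They give no advantage over classical agents, for which the task is trivial, and no saving in the total number of gates. Our scalings are exponentially large, as Theorem 3(i) requires, and they are finely tuned. Whether policy gradient methods can find such cancellations remains open, as does the leading constant of $L_{\rm unif}$.

---

[1] S. Jerbi, C. Gyurik, S. Marshall, H. J. Briegel, and V. Dunjko, Variational quantum policies for reinforcement learning, arXiv:2103.05577v1 (2021).

[2] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre, Data re-uploading for a universal quantum classifier, Quantum **4**, 226 (2020).

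[3] M. Schuld, R. Sweke, and J. J. Meyer, Effect of data encoding on the expressive power of variational quantum-machine-learning models, Phys. Rev. A **103**, 032430 (2021).

[4] S. Shin, Y. S. Teo, and H. Jeong, Exponential data encoding for quantum supervised learning, Phys. Rev. A **107**, 012422 (2023).

[5] B. Jaderberg *et al.*, Let quantum neural networks choose their own frequencies, Phys. Rev. A **109**, 042421 (2024).

[6] A. Y. Liu and L. Pira, The cost of removing tunability in quantum data re-uploading, arXiv:2606.25598 (2026).

[7] R. Cleve, A. Ekert, C. Macchiavello, and M. Mosca, Quantum algorithms revisited, Proc. R. Soc. A **454**, 339 (1998).

[8] Y. Dong and L. Lin, Multi-level quantum signal processing with applications to ground state preparation using fast-forwarded Hamiltonian evolution, arXiv:2406.02086 (2024).

[9] N. Linden and R. de Wolf, Adaptive quantum phase estimation can be better than non-adaptive, arXiv:2511.05372 (2025).

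[10] S. Jerbi *et al.*, Quantum machine learning beyond kernel methods, Nat. Commun. **14**, 517 (2023).

[11] B. Lindström, On a combinatorial problem in number theory, Canad. Math. Bull. **8**, 477 (1965).

[12] D. G. Cantor and W. H. Mills, Determination of a subset from certain combinatorial properties, Canad. J. Math. **18**, 42 (1966).

[13] P. Erdős and A. Rényi, On two problems of information theory, Publ. Math. Inst. Hung. Acad. Sci. **8**, 229 (1963).

[14] N. Pippenger, An information-theoretic method in combinatorial theory, J. Combin. Theory A **23**, 99 (1977).

[15] J. Håstad, On the size of weights for threshold gates, SIAM J. Discrete Math. **7**, 484 (1994).

[16] N. Alon and V. H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory A **79**, 133 (1997).

[17] T. Radzik, Fractional combinatorial optimization, in *Handbook of Combinatorial Optimization* (Kluwer, 1998).

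[18] A. Nayak, Optimal lower bounds for quantum automata and random access codes, in *Proc. 40th FOCS* (1999).

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory* (Wiley, 1991).

[20] A. S. Holevo, Bounds for the quantity of information transmitted by a quantum communication channel, Probl. Inf. Transm. **9**, 177 (1973).

[21] S. Ovchinnikov, Max-min representation of piecewise linear functions, Beitr. Algebra Geom. **43**, 297 (2002).

## Appendix A: Phase estimation

We record two standard tail bounds.

**Lemma 1.** *Let $N=2^n$, $|\theta|\le1$ and $0<\delta\le1$. Measure the unit vector $\sum_{t<N}c_te^{it\theta}|t\rangle$ in the Fourier basis, and read the outcome as an angle $\hat\theta\in(-\pi,\pi]$. Then $\Pr[|\hat\theta-\theta|\ge\delta]$ is at most*

*(a) $23/(N\delta)$, if $c_t=N^{-1/2}$;*

*(b) $2N\exp(-(N-1)\delta^2/4)$, if $c_t\propto\binom{N-1}{t}$.*

*Proof.* Since $|\theta|+\delta<\pi$, we may use circular distance. Consider an outcome at distance $x\in[\delta,\pi]$ from $\theta$.

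In (a), its probability is at most $(N\sin(x/2))^{-2}\le\pi^2/(Nx)^2$. Outcomes are spaced by $2\pi/N$, so the total is at most $2\pi^2/(N\delta)^2+\pi/(N\delta)$. This proves the claim for $N\delta\ge1$, and it is trivial otherwise.

In (b), we use $\binom{2N-2}{N-1}\ge4^{N-1}/(2N)$. The probability of the outcome is then at most $2\cos^{2N-2}(x/2)\le2e^{-(N-1)x^2/4}$. ∎

For $\theta=s$, one layer with scalings $1,2,\dots,2^{n-1}$ produces these phases. Taking $\delta=|\theta|$ bounds the probability of getting the sign wrong.

## Appendix B: Construction of the two-layer policy

### 1. Choice of the scalings

**Lemma 2.** *For every sufficiently large integer $I$, there is an integer $v=(\frac12-o(1))\log I$ with the following property. For each integer $b\ge1$, there is a list of $(1+o(1))I$ real numbers such that, for all integers $1\le i\le I$ and $0\le t<2^v$, some sublist $X(i,t)$ has sum*

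$$t\,2^{(i-1)b}(1+\delta_{i,t}),\qquad 0\le\delta_{i,t}\le2^{-5b}.$$

*The $o(1)$ terms depend only on $I$.*

*Proof.* Set $w=\lfloor\log I-\log\log I\rfloor$ and $v=\lfloor w/2-w^{2/3}\rfloor$. Let $\alpha_1,\dots,\alpha_r$ be the subsets of $[w]$ with more than $v$ elements, in order of nondecreasing size. Chebyshev's inequality gives $r=(1-o(1))2^w$. Set $g=\lceil I/r\rceil$, so that $g\ge\log I\ge6$.

Assign the weights $\sigma(\alpha_j)=2^{(j-1)gb}$, and give all other subsets weight zero. For $y\subseteq[w]$, define

$$\kappa_y=(-1)^{|y|}\sum_{\alpha\supseteq y}\sigma(\alpha).$$

For $z\subseteq\alpha_j$ of even size, exchanging the sums gives

$$\sum_{y:\,y\cap\alpha_j=z}\kappa_y=\sum_{\alpha\supseteq z}\sigma(\alpha)\sum_{y'\subseteq\alpha\setminus\alpha_j}(-1)^{|y'|}=\sum_{z\subseteq\alpha\subseteq\alpha_j}\sigma(\alpha).\tag{B1}$$

Every proper subset of $\alpha_j$ either precedes it in the order or has weight zero. The right side is therefore $\sigma(\alpha_j)(1+\delta)$ with $0\le\delta\le2\cdot2^{-gb}\le2^{-5b}$.

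There are $2^{|\alpha_j|-1}\ge2^v$ choices of $z$, and their classes $\{y:y\cap\alpha_j=z\}$ are disjoint. The sum of $\kappa_y$ over $t$ of these classes is hence $t\,\sigma(\alpha_j)$, up to the same relative error.

Our list consists of the numbers $2^{cb}\kappa_y$ for $0\le c<g$ and $y\subseteq[w]$. Its length is $g2^w\le(I/r+1)2^w=(1+o(1))I$. Given $i$, write $i-1=(j-1)g+c$ with $0\le c<g$. Then $j\le r$, and we take for $X(i,t)$ the union of $t$ classes of $\alpha_j$ in copy $c$. ∎

### 2. Description of the circuit

For $\zeta\in[0,2\pi]^\ell$, define $M_\zeta(x)=\prod_{l=1}^\ell\cos^2(\zeta_lx/2)$.

**Lemma 3.** *Let $I,v$ be as in Lemma 2. Let $a,b,\ell$ be positive integers with $a,v\le b$ and $\ell\le2^a$, and let $\zeta\in[0,2\pi]^\ell$. There is a two-layer raw policy of cost*

$$I\ell+(1+o(1))\,I\,\lceil(b+2a)/v\rceil\tag{B2}$$

*with the following properties.*

*(a) If $2^{ib}|s|\in[1,2^b]$ for some $1\le i\le I$, its error at $s$ is at most $M_\zeta(2^{ib}|s|)+40\cdot2^{-a}$.*

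*(b) If $|s|\le2^{-Ib-a}$, then $p(s)\ge1-14\cdot2^{-a}$.*

*With more layers, the same policy can be realized at the same cost on $O(b+\log(I\ell))$ qubits. Both circuits have $\operatorname{poly}(I,b,\ell)$ gates.*

*Proof.* We describe the circuit with intermediate measurements, which can be deferred.

*First layer.* For each $j\le I$ and $l\le\ell$, apply $R_z(2^{jb}\zeta_ls)$ to a qubit in state $|+\rangle$ and measure it in the $X$ basis. Say that test $j$ *clicks* if one of its $\ell$ qubits is found in $|-\rangle$. If no test clicks, output $+1$.

With $x_j=2^{jb}|s|$, test $j$ stays silent with probability $M_\zeta(x_j)$, and it clicks with probability at most $\pi^2\ell x_j^2$. Summing a geometric series, the probability that some test with $x_j\le2^{-a}$ clicks is at most

$$\tfrac43\pi^2\ell\,4^{-a}\le14\cdot2^{-a}.$$

This proves (b).

Now let $j$ be the first test that clicks, and set $\theta=2^{(j-1)b}s$. In case (a), except with probability $M_\zeta(x_i)+14\cdot2^{-a}$, such a $j$ exists and satisfies $j\le i$ and $x_j>2^{-a}$. Then

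$$2^{-b-a}\le|\theta|\le1.\tag{B3}$$

*Second layer.* Let $u=\lceil(b+2a)/v\rceil$ and $N=2^{uv}$, so that $2^{b+2a}\le N\le2^{4b}$. For each $0\le c<u$, take a copy of the list of Lemma 2, multiplied by $2^{cv}$. These numbers are the scalings of the second layer, one per qubit. They do not depend on $j$.

Prepare the uniform superposition over $t=\sum_ct_c2^{cv}\in\{0,\dots,N-1\}$, with digits $0\le t_c<2^v$. In copy $c$, set the qubits of $X(j,t_c)$ to $|1\rangle$ and leave the others in $|0\rangle$. Apply the encoding layer and uncompute these qubits. Up to a global phase, $|t\rangle$ acquires the phase angle

$$s\sum_c2^{cv}\,t_c\,2^{(j-1)b}(1+\delta_{j,t_c}).$$

Under (B3), this angle differs from $t\theta$ by at most $N2^{-5b}\le2^{-a}$. The state is thus within $2^{-a}$ in norm of the state in Lemma 1(a). We measure it in the Fourier basis and output the sign of $\hat\theta$. By (B3), this sign is wrong with probability at most $24\cdot2^{-a}$, which proves (a).

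*Few qubits.* We use a counter, as in the compression gadget of Ref. [8]. Keep one flag qubit and one counter, both initially zero. For each first-layer scaling $\lambda$, in order of increasing $j$, do the following:

1. Apply a Hadamard gate to the flag.
2. Compute the bit "counter $=0$ and flag $=1$" into an ancilla, apply $R_z(\lambda s)$ to the ancilla, and uncompute it.
3. Apply a Hadamard gate to the flag, and add the flag to the counter.

While the counter is zero, each round sets the flag with probability $\sin^2(\lambda s/2)$. Afterwards the flag stays set. The final counter hence records the position of the first click, with the same distribution as before.

The second-layer gates can be applied one at a time to a single ancilla. The bit to be placed on that ancilla depends only on the counter and on one digit $t_c$, so it can be read from a table of polynomial size. This gives the stated bounds on width and size. ∎

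## Appendix C: Spectrum of an accurate policy

For $s>0$, let $W(s)=1-p(s)+p(-s)\in[0,2]$. Let $d\mu(s)=ds/(s\ln2)$, which gives each octave measure 1. Then

$$\int_{2^{-k}}^1W\,d\mu=2k\operatorname{err}(\pi).\tag{C1}$$

Let $J\subset(0,\infty)$ be an interval. A *test function for $J$* is a real, odd, integrable function $\phi$ whose Fourier transform vanishes at all $\omega$ with $|\omega|\notin J$. We call $\xi>0$ a *gap* if $\Omega\cap\xi J=\emptyset$.

**Lemma 4.** *Let $\operatorname{err}(\pi)\le\varepsilon$, let $\phi$ be a test function for $J$, and let $0<u_0<u_1$. The $\mu$-measure $G$ of the gaps in $[u_1,2^ku_0]$ satisfies*

$$G\left(\int_0^\infty\phi-2\int_{(0,\infty)\setminus[u_0,u_1]}|\phi|\right)\le2k\varepsilon\int_0^\infty|\phi| .$$

*Proof.* If $\xi$ is a gap, then Eq. (1) and the symmetry of $\Omega$ give

$$0=\int_{\mathbb R}p(u/\xi)\phi(u)\,du=\int_0^\infty\big(1-W(u/\xi)\big)\phi(u)\,du.$$

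The bracket in the statement is therefore at most $\int_{u_0}^{u_1}W(u/\xi)|\phi(u)|\,du$. Integrate this inequality over the gaps in $[u_1,2^ku_0]$. There $u/\xi\in[2^{-k},1]$, and $\mu$ is invariant under $\xi\mapsto u/\xi$, so (C1) gives the claim. ∎

We use two families of test functions.

*Narrow band.* Let

$$F(u)=\left(\frac{\sin(u/2)}{u/2}\right)^2=\int_{-1}^1(1-|t|)\cos(tu)\,dt.$$

It satisfies $\int_{\mathbb R}F=2\pi$ and $0\le F(u)\le\min(1,4/u^2)$. For $0<\rho\le1/2$, the function $\phi_\rho(u)=F(\rho u)\sin u$ is a test function for $(1-\rho,1+\rho)$. Inserting a factor $e^{-cu}$ and letting $c\downarrow0$ evaluates its integral, and we have

$$\int_0^\infty\phi_\rho=\int_{-1}^1\frac{1-|t|}{1-\rho^2t^2}\,dt\ge1,\qquad\int_0^\infty|\phi_\rho|\le\frac\pi\rho.\tag{C2}$$

For $u_0=1/2$ and $u_1=32/\rho^2$, each of the two tails of $|\phi_\rho|$ has integral at most $1/8$. Lemma 4 gives

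$$G\le4\pi k\varepsilon/\rho\quad\text{on }[32/\rho^2,\,2^{k-1}].\tag{C3}$$

*Wide band.* Let $\phi_0(u)=\operatorname{sign}(u)\mathbf 1_{|u|<1}$. Let $K$ be a real even Schwartz function whose Fourier transform has compact support and equals 1 near zero. Put $K_t(u)=tK(tu)$. As $t\to\infty$, we have $\phi_0*K_t\to\phi_0$ in $L^1$, and $\phi_0*K_{1/t}\to0$ in $L^1$ because $\int\phi_0=0$.

Fix $0<\eta<1/3$. Normalizing $\phi_0*(K_t-K_{1/t})$ for a large $t$ gives a test function $\phi$ for some $[1/A,A]$, with $\int_0^\infty|\phi|=1$ and $\int_0^\infty\phi\ge1-\eta$. Choose $U$ so that the integral of $|\phi|$ over $(0,\infty)\setminus[1/U,U]$ is at most $\eta$. Then

$$G\le\frac{2k\varepsilon}{1-3\eta}\quad\text{on }[U,\,2^k/U],\tag{C4}$$

where $A$ and $U$ depend only on $\eta$.

**Lemma 5.** *Let $B,q\ge1$, and let $T_1,\dots,T_q$ be nonempty sets of integer vectors in $[-B,B]^L$. Suppose that different tuples $(x_1,\dots,x_q)\in T_1\times\dots\times T_q$ give different values of $\boldsymbol\lambda\cdot\sum_jx_j$. Then*

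$$\sum_j\log|T_j|\le\frac L2\log(19qB^2).$$

*Proof.* Draw the $x_j$ uniformly and independently. Their sum determines the tuple, so its entropy is $\sum_j\log|T_j|$. Each of its $L$ coordinates has variance at most $qB^2$. An integer-valued variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+1/12))$ [19]. Subadditivity of entropy concludes the proof. ∎

## Appendix D: Proof of Theorem 1

Write $R=k/m$. By compactness, it suffices to treat sequences with $R\to\infty$ and $\varepsilon\to\varepsilon_0\in[0,1/3]$.

### 1. Upper bound

If $\varepsilon_0=0$, set $a=\lceil m\rceil+6$ and $k'=k$. If $\varepsilon_0>0$, fix $0<\eta<\varepsilon_0/2$, choose a constant integer $a$ with $41\cdot2^{-a}\le\eta/2$, and set $k'=(1-2\varepsilon+2\eta)k$. In both cases $a=\Theta(m)$.

Apply Lemma 3 with

$$\ell=2a,\qquad b=\lceil a\log^2R\rceil,\qquad I=\lceil k'/b\rceil.$$

Then $I=\Theta(R/\log^2R)$ and $v=(\frac12-o(1))\log R$. Since $av=o(b)$, the cost (B2) is

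$$(1+o(1))\,Ib/v=(2+o(1))\,k'/\log R.$$

The few-qubit version has width $O(b+\log k)=O(m\log^2R)$.

Choose $\zeta$ uniformly at random. For $x\ge1$,

$$\mathbb E\cos^2(\zeta_lx/2)=\frac12+\frac{\sin2\pi x}{4\pi x}<2^{-1/2},$$

so $\mathbb EM_\zeta(x)\le2^{-a}$. Every state with $2^{-Ib}\le|s|\le1$ thus has expected error at most $41\cdot2^{-a}$. If $\varepsilon_0=0$, these states cover $S_k$ and this error is below $\varepsilon$.

If $\varepsilon_0>0$, the states with $2^{-Ib-a}<|s|<2^{-Ib}$ have probability at most $a/k$. The smaller states have probability at most $2\varepsilon-2\eta$. By Lemma 3(b), their error averaged over the sign is at most $\frac12+7\cdot2^{-a}$. For large $k$, we obtain

$$\mathbb E\operatorname{err}(\pi)\le41\cdot2^{-a}+a/k+\varepsilon-\eta\le\varepsilon.$$

In both cases, some $\zeta$ achieves $\operatorname{err}(\pi)\le\varepsilon$. In the second case, we finally let $\eta\to0$ slowly enough that $a=o(\log R)$, and use $b=\lceil\log^2R\rceil$. The condition $av=o(b)$ still holds, so the cost and width bounds hold together.

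### 2. Lower bound for vanishing error

Here $m\to\infty$ and $m=o(k)$. Set $a=\lfloor m/2\rfloor$ and $\rho=2^{-a}$. By (C3), the gaps in $[2^{2a+5},2^{k-1}]$ have measure $o(k)$. Call an octave $[2^j,2^{j+1}]$ in this range *good* if its gaps have $\mu$-measure at most $1/2$. There are $(1-o(1))k$ good octaves.

The non-gaps of a good octave have Lebesgue measure at least $2^{j-2}$. A maximal subset of them with pairwise distances at least $8\rho2^j$ therefore has at least $2^{a-6}$ points. Each point lies within $2\rho2^j$ of an element of $\Omega$. We obtain a set $\Omega_j\subset\Omega\cap(0,2^{j+2})$ of at least $2^{a-6}$ frequencies, with pairwise distances at least $2^{j+2-a}$.

Keep the good octaves in the most populated residue class of $j$ modulo $a+2$. Their number is $q=(1+o(1))k/(a+2)$.

Sums of one frequency from each retained $\Omega_j$ are all distinct. Indeed, let $j$ be the largest index at which two choices differ. It contributes a difference of at least $2^{j+2-a}$, while the lower indices contribute at most

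$$\sum_{t\ge1}2^{j+2-t(a+2)}\le2^{j+1-a}.$$

Represent each frequency by a vector in $\{-1,0,1\}^L$, and apply Lemma 5:

$$(1-o(1))k=q(a-6)\le\frac L2\log(19q)=\frac L2\,(\log R+O(1)).$$

### 3. Lower bound for constant error

Here $\log R=(1+o(1))\log k$. Fix a small $\eta>0$ and an integer $B\ge2$. By (C4), the non-gaps in $[U,2^k/U]$ have measure at least

$$k''=k\left(1-\frac{2\varepsilon}{1-3\eta}\right)-2\log U.$$

Let $\omega_1$ be the least positive element of $\Omega$. Let $\omega_{j+1}$ be the least element that is at least $2B\omega_j$, for as long as one exists. Every non-gap lies in some interval $[\omega_j/A,\,2BA\omega_j]$. The sequence therefore has at least $q=\lceil k''/\log(2BA^2)\rceil$ terms, and $q\le k$.

Since $(B-1)\sum_{i<j}\omega_i<\omega_j$, the sums $\sum_{j\le q}t_j\omega_j$ with integers $0\le t_j<B$ are distinct. Write $\omega_j=x_j\cdot\boldsymbol\lambda$ as in Eq. (1), and apply Lemma 5 to $T_j=\{tx_j:0\le t<B\}$:

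$$\frac{\log B}{\log(2BA^2)}\,k''\le\frac L2\log(19kB^2).$$

Letting $k\to\infty$, then $B\to\infty$, and then $\eta\to0$ gives $L\ge(2-o(1))(1-2\varepsilon)k/\log R$. ∎

## Appendix E: Proof of Theorem 2

Since $L_{\rm avg}\le L_{\rm unif}$, we bound $L_{\rm unif}$ from above and $L_{\rm avg}$ from below. Let $R=k/m$, and let $R_0$ be a sufficiently large absolute constant.

### 1. Upper bound

The tests of the first layer must now work for every state.

**Lemma 6.** *Let $T>0$. If $\pi\ell\,2^b\,(2\pi eT/\ell)^{\ell/2}<1$, then some $\zeta\in[0,2\pi]^\ell$ satisfies $M_\zeta(x)\le e^{1-T}$ for all $x\in[1,2^b]$.*

*Proof.* Draw $\zeta$ uniformly, and let $Q(x)=\sum_l\sin^2(\zeta_lx/2)$. For $x\ge1$, the angle $\zeta_lx/2$ modulo $\pi$ has density at most $\lceil x\rceil/(\pi x)\le2/\pi$. For $t>0$, this gives

$$\mathbb E\,e^{-t\sin^2(\zeta_lx/2)}\le\frac2\pi\int_{\mathbb R}e^{-4ty^2/\pi^2}dy=\sqrt{\pi/t}.$$

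Markov's inequality with $t=\ell/(2T)$ yields $\Pr[Q(x)\le T]\le(2\pi eT/\ell)^{\ell/2}$.

Take a grid in $[1,2^b]$ of spacing $1/(\pi\ell)$. It has at most $\pi\ell2^b$ points, so some $\zeta$ has $Q>T$ on all of them. As $Q$ is $\pi\ell$-Lipschitz, $Q\ge T-1$ on the whole interval. Finally, $M_\zeta\le e^{-Q}$. ∎

For $R\ge R_0$, set

$$b=\lceil m\sqrt R\rceil,\quad I=\lceil k/b\rceil,\quad\ell=\lceil16b/\log R\rceil,\quad a=\lceil m+\log\ell\rceil+7,\quad T=m+2.$$

For $R_0$ large, we have $a,v,\ell\le b$ and $\ell/(2\pi eT)\ge R^{1/4}$. Hence $(2\pi eT/\ell)^{\ell/2}\le2^{-2b}$, and Lemma 6 applies. Lemma 3 gives an error of at most $e^{-m-1}+40\cdot2^{-a}\le\varepsilon$ on all of $S_k$. Since $v=\Theta(\log R)$, the cost is $O(k/\log R)$.

For $R<R_0$, use Lemma 1(b) with $\delta=2^{-k}$ and $n=\lceil4k+2\log m\rceil+10$ gates. Then $\sqrt N\ge32m4^k$, so

$$(N-1)\delta^2/4\ge4m\sqrt N\ge m+n+1.$$

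The error is at most $\varepsilon$. The cost is $O(k+\log m)$, as required in this range.

### 2. Lower bound

For $R\ge R_0$, Theorem 1 gives $L\ge k/(2\log R)$. For $R<R_0$ and $k\ge R_0\log3$, we relax the error to $2^{-k/R_0}$ and get $L\ge k/(2\log R_0)$. In the remaining case $k$ is bounded, and $L\ge1$ because a constant policy has error $1/2$. This proves the first term. It also proves the second term when $m\le k+6$, since then $\log m=O(k/\log(2+k))$.

Suppose that $m>k+6$. We use a recurrence argument in the style of Turán's lemma. Let $N=|\Omega|\le3^L$. Split $[-1,1]$ into $4N$ intervals of length $h=1/(2N)$, and let $P_0,\dots,P_{4N-1}\ge0$ be the integrals of $p$ over them.

On $1/2\le|s|\le1$, the state density is at least $1/(2k)$. Therefore

$$\sum_{j<N}P_j\le2k\varepsilon,\qquad\sum_{j\ge3N}P_j\ge\frac12-2k\varepsilon\ge\frac14.$$

By Eq. (1), the $P_j$ satisfy the linear recurrence with characteristic polynomial $\prod_{\omega\in\Omega}(z-e^{i\omega h})$. The moduli of its coefficients sum to at most $2^N$. Each $P_j$ with $j\ge N$ is thus at most $2^N$ times the maximum of the preceding $N$ terms. Iterating at most $3N$ times gives

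$$\tfrac14\le N\,2^{3N^2}\cdot2m\,2^{-m}.$$

Hence $m=O(N^2)=O(9^L)$, and $\log m=O(L)$. ∎

## Appendix F: Proof of Theorem 3

### 1. Bounded scalings

The output state $\psi(s)$ satisfies $\|\psi'\|\le L\Lambda/2$. Since it has constant norm, $p'=2\operatorname{Re}\langle\psi'|(P-\frac12)|\psi\rangle$, so $|p'|\le L\Lambda/2$. Thus $1-W(s)\le\min(1,L\Lambda s)$. As $L\Lambda\ge1$, Eq. (C1) gives

$$(1-2\varepsilon)k\le\int_0^\infty\min(1,L\Lambda2^{-u})\,du=\log(eL\Lambda).$$

### 2. One encoding layer

The states $\psi(x)=E_1(x)V_0|0\rangle$, for $x\in\mathbb R$, span a space of dimension at most $2^L$. They satisfy $E_1(-c)\psi(x)=\psi(x-c)$. For any $c$, a measurement on $\psi(x)$ can therefore run the policy on $x-c$.

Let $x$ be uniform in an interval of half-length $2^{-u}$, and let $c$ be its midpoint. This measurement identifies the half containing $x$ with error

$$\eta(u)=\frac12\int_0^1W(2^{-u}y)\,dy.$$

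For fixed $y$, the set of $u\in[0,k]$ with $2^{-u}y<2^{-k}$ has length at most $\log(1/y)$. By (C1),

$$\int_0^k\eta(u)\,du\le k\varepsilon+\int_0^1\log(1/y)\,dy\le k\varepsilon+2.$$

Hence some $\tau\in[0,1]$ has $\sum_{j=0}^{k-1}\eta(\tau+j)\le k\varepsilon+2$.

Bisect $[0,2^{1-\tau}]$ repeatedly. To each interval, associate the uniform mixture of the states $\psi(x)$ over it. Let $\mathcal S_j$ be the mean von Neumann entropy of these mixtures at depth $j$. Holevo's bound [20] says that $\mathcal S_j-\mathcal S_{j+1}$ is at least the mean information that the measurements give about the half containing $x$. With Fano's inequality, this yields

$$\mathcal S_j-\mathcal S_{j+1}\ge1-h_2(\eta(\tau+j)).$$

We sum over $j<k$ and use $\mathcal S_0\le L$ and $\mathcal S_k\ge0$. Since $h_2$ is concave and $\varepsilon+2/k\le1/2$, we get $L\ge k(1-h_2(\varepsilon+2/k))$. ∎

## Appendix G: Proof of Theorem 4

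Write $\Delta=2^{-k}$.

### 1. Piecewise affine functions

A continuous piecewise affine function on a cube can be written as $f=\max_i\min_{j\in C_i}f_j$, with finitely many affine functions $f_1,\dots,f_r$ [21]. Choose $c>0$ such that $|cf_j|\le1$ on the cube for all $j$. The rotation $R_z(\lambda cf_j(s))$ costs at most $d$ encoding gates.

Run the policy of Theorem 2 on each $cf_j(s)$, with $k+O(1)$ octaves and error $1/(3r)$. The total cost is $O(k/\log k)$. With probability at least $2/3$, the computed sign is correct for every $j$ with $|f_j(s)|\ge\Delta$.

We output the same max-min expression of the computed signs. If $f(s)\ge\Delta$, then for some $i$ all $j\in C_i$ have $f_j(s)\ge\Delta$. If $f(s)\le-\Delta$, then every $C_i$ contains a $j$ with $f_j(s)\le-\Delta$. In both cases the output is correct, whatever the other signs are.

For the lower bound, note that $f$ is affine near $z$. Restricting a policy to a short segment through $z$ in the direction $\nabla f(z)$ gives a one-dimensional raw policy of no greater cost. It has error at most $1/3$ on $S_{k-O(1)}$, so Theorem 2 applies.

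### 2. Curved boundaries

For the upper bound, estimate each coordinate by Lemma 1(a) with $k+O(1)$ gates, and clip the estimate $\hat s$ to the cube. Since $f$ is Lipschitz, $|f(\hat s)-f(s)|<\Delta$ with probability at least $2/3$. We output $\operatorname{sign}f(\hat s)$.

For the lower bound, first reduce the error to $1/20$ by majority voting, which multiplies the cost by a constant. By the implicit function theorem, $z$ has a compact connected neighborhood $\Sigma$ in the zero set, interior to the cube, near which $f$ is $C^2$ with nonzero gradient. The unit normal $\nu=\nabla f/|\nabla f|$ is not constant on $\Sigma$, since otherwise $\Sigma$ would lie in a hyperplane. Thus $\nu(\Sigma)$ is connected and has positive diameter.

For $y\in\Sigma$, complete $\nu(y)$ to an orthonormal basis with vectors $\tau_2,\dots,\tau_d$. For $u\in\mathbb R^d$, set

$$s(u)=y+\Delta^{1/2}u_1\nu(y)+\Delta^{1/3}\sum_{j\ge2}u_j\tau_j,\qquad\Phi(u)=\phi_{1/2}(u_1)\prod_{j\ge2}\frac{F(u_j)}{2\pi}.$$

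By (C2), $\int_{u_1>0}\Phi\ge1$ and $\int|\Phi|\le4\pi$. Fix a compact subset of $\{u_1\ne0\}$ outside which the integral of $|\Phi|$ is at most $1/10$. On this set, uniformly in $y$,

$$f(s(u))=|\nabla f(y)|\,\Delta^{1/2}u_1+O(\Delta^{2/3}).$$

For small $\Delta$, this value has the sign of $u_1$ and modulus at least $\Delta$. Consequently,

$$\int_{\mathbb R^d}p(s(u))\,\Phi(u)\,du\ge1-\frac{4\pi}{20}-\frac1{10}>0.$$

Some frequency $\omega$ of $p$ must contribute to this integral. The Fourier support of $\Phi$ forces

$$|\omega\cdot\nu(y)|>\tfrac12\Delta^{-1/2},\qquad|\omega\cdot\tau_j|<\Delta^{-1/3}\quad(j\ge2).$$

Hence $\nu(y)$ is within angle $O(\Delta^{1/6})$ of $\pm\omega/|\omega|$. Covering a connected set of fixed positive diameter takes at least a constant times $\Delta^{-1/6}$ caps of this size. There are at most $3^{O(L)}$ frequencies, so $k=O(L)$. ∎
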